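# MODES OF CONVERGENCE AND THE CONTINUUM: HOW HARD IS IT TO FIND OUT WHAT CAN BE ACHIEVED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin justifies full enumerative induction as necessary for the highest mode of convergence to the truth achievable in the raven problem: almost everywhere, on a maximal domain, and with stability. To extend his argument, one has to find out where else that mode is achievable. This paper determines the difficulty of that question for Borel sampling problems, in which data may be exact real numbers and a hypothesis constrains only the finite set of kinds of data that occur. With countably many hypotheses, achievability is $\Pi^1_4$-complete. If methods must disregard the order of the data, it is $\Sigma^2_1$-complete. For an explicit variant of the raven problem with continuum many hypotheses, Lin's argument, restricted to such methods, succeeds if and only if the continuum hypothesis holds. For unrestricted methods, the $\Pi^1_4$ upper bound extends to uncountably many hypotheses if there is a measurable cardinal, whereas ZFC, if consistent, proves no projective upper bound.

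## §1. Introduction.

One way to justify a rule of inference is to show that an inquirer needs it in order to do as well as anyone can. Lin [17] gives such a justification of *full* enumerative induction, whose conclusion covers even the ravens that will never be seen. Since a nonblack raven might stay hidden forever, no method finds the truth in every state of the world. But some method finds it almost everywhere, does so on a domain that cannot be enlarged, and never gives up a true answer. Lin calls this combination the starred mode of convergence. He proves that it is the highest achievable among nine modes, and that only inductive methods achieve it.

His epistemology is meant for every empirical problem, and his definition of a problem places no restriction on what a datum can be. So it is natural to hope for a general theorem that tells us, for any reasonably definable problem, whether the argument goes through. This paper gives lower bounds on the logical complexity of any such theorem, together with matching upper bounds. The lower bounds already hold when the inquirer is Lin's raven watcher, supplied with one additional instrument and one additional question.

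Section 2 formulates the task and relates it to earlier work. Section 3 describes the results informally. Sections 4–7 develop the mathematics, with the longer proofs deferred to the appendix.

## §2. The achievability problem.

Lin's argument has three steps.

> 1. The best methods for a problem achieve the highest achievable mode, if there is a unique such mode.
> 2. For the problem at hand, that is the starred mode.
> 3. Every method that achieves the starred mode is inductive.

I grant the first step. The third will hold in every variant of the raven problem considered below. My concern is the second.

That step depends on which methods are admitted to the competition. Officially, Lin admits every function of the data sequence. But the premise of an enumerative induction reports how many black ravens have been seen, and says nothing of their order. Both the method and the prior that Lin constructs for the raven problem ignore that order. He also remarks that the framework can be recast in terms of propositions [17, footnote 19]. If the propositions report what has been observed, without saying when, then every method ignores the order. I will therefore consider two classes: all methods, and the *order-blind* ones.

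Earlier work might suggest that the question is easy and the distinction harmless. Convergence *everywhere* has simple topological characterizations, due to Kelly [14] and, for countably many observables, to Baltag, Gierasimczuk, and Smets [2]. And in Gold's [9] model of language learning, nothing is lost by ignoring the order of the data [8].

On the other hand, learnability can be independent of ZFC, the standard axioms of set theory. Ben-David et al. [4] showed this for a statistical estimation task, and there are now examples in bandit learning [10] and in positive-only learning [5], among others. Sterkenburg [20] studies the arithmetical complexity of PAC learnability. Those results concern statistical or decision-theoretic performance. The results below concern convergence to the truth without probabilities or rates. Beyond giving independent instances, they identify exactly which sentences can be expressed as claims of achievability.

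## §3. An answer.

### 3.1. An example.

Suppose that each observation comes with an instrument reading, namely a countable list of real numbers. One unknown real number $r$ can never appear on a list. The inquirer presupposes that only finitely many different lists will occur, and she asks:

> Are all ravens black, and what is $r$?

If the continuum hypothesis (CH) holds, an order-blind method achieves the starred mode, and Lin's argument requires her to be inductive. If CH fails, no order-blind method achieves *any* of the nine modes, and the argument requires nothing of an order-blind inquirer (Theorem 5.4). A method that attends to the order achieves the starred mode in either case.

### 3.2. The exact bounds.

A $\Pi^1_4$ sentence has the form $\forall x\exists y\forall z\exists w\,B$, with quantifiers over reals and an arithmetical matrix. A $\Sigma^2_1$ sentence has the form $\exists A\,\psi$, where $A$ ranges over *sets* of reals and $\psi$ quantifies over reals and natural numbers. Thus the $\Sigma^2_1$ sentences include CH and all of second-order arithmetic.

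Call achievability **complete** for one of these classes if two things hold. First, it is expressed by a formula of that class, applied to a code for the problem. Second, every sentence of the class is equivalent, provably in ZFC, to achievability for a problem constructed from that sentence. For the starred mode in Borel sampling problems, the results are as follows.

| Hypotheses | All methods | Order-blind methods |
|---|---|---|
| Finitely many | at most $\Pi^1_2$ | at most $\Pi^1_2$ |
| Countably many | $\Pi^1_4$-complete | $\Sigma^2_1$-complete |
| No restriction | $\Pi^1_4$-complete, given a measurable cardinal | $\Sigma^2_1$-complete |

The measurable cardinal is used only for the upper bound, and that assumption cannot simply be dropped (Proposition 7.6).

## §4. Sampling problems: The basics.

I work in ZFC, with the following special case of Lin's problems.

**Definition 4.1.** A **sampling problem** $Q$ consists of a nonempty set $H$ of hypotheses, a set $K$ of kinds of data, and, for each $h\in H$, a nonempty family $W_h$ of nonempty finite subsets of $K$, closed under nonempty subsets.

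- The members of $\bigcup_h W_h$ are the **samples**.
- A **state** is a pair $(h,x)$, where the **data stream** $x$ is an infinite sequence with $\operatorname{ran}(x)\in W_h$.
- A **data sequence** is a nonempty finite initial segment of a data stream.
- A sample $D$, or a data sequence with range $D$, is **compatible** with $h$ if $D\in W_h$, and **refutes** $h$ otherwise.

The problem is **Borel** if $H$ and $K$ are standard Borel spaces and the relation $D\in W_h$ is Borel. In that case we may identify $H$ and $K$ with Borel sets of reals and code the problem by one real.

A family is **generated** by some finite sets if it consists of their nonempty subsets.

**Definition 4.2.** A **method** $M$ maps data sequences to $H\cup\{?\}$. It is **order-blind** if rearranging a data sequence never changes its output. It **converges to the truth** in $(h,x)$ if it outputs $h$ on all sufficiently long initial segments of $x$.

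A data sequence $\sigma$ **locks** $h$ if it is compatible with $h$ and $M$ converges to the truth in every state $(h,x)$ with $x$ extending $\sigma$ (compare [6]). The method converges:

- **almost everywhere** if, for each $h$, every data sequence compatible with $h$ has an extension that locks $h$;
- **on a maximal domain** if no method, order-blind or not, converges to the truth in a strictly larger set of states;
- **stably** if $M(\sigma)=h$ implies $M(\tau)=h$ for every extension $\tau$ of $\sigma$ compatible with $h$.

A method with all three properties is **starred**.

The first clause spells out Lin's requirement that the failures be nowhere dense among the states making each hypothesis true. The third is his stability, in the form given by [17, Lemma A.4].

His nine modes are the product of two increasing scales. One runs from "almost everywhere" through "almost everywhere and on a maximal domain" to "everywhere." The other runs from no requirement through stability to perfect monotonicity, which also forbids false outputs.

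**Definition 4.3.** A hypothesis $h$ is **safe** for $D\in W_h$ if, for every $g\ne h$, every superset of $D$ in $W_g$ has a superset in $W_g\setminus W_h$.

If $h$ is safe for $D$, it is safe for all supersets of $D$ in $W_h$. If $h$ is the only hypothesis compatible with $D$, it is safe for $D$.

The next lemma collects the tools. Part 2 contains Lin's forcing lemma, and part 3 adapts the proof of his Ockham stability theorem. The term in part 4 comes from Angluin [1].

**Lemma 4.4.** *Let $M$ be a method for a sampling problem.*

1. *$M$ converges on a maximal domain iff, on each data stream $x$, it converges to a hypothesis compatible with $\operatorname{ran}(x)$.*
2. *If $M$ converges almost everywhere, then every $\sigma$ compatible with $h$ has an extension $\tau$ compatible with $h$ such that $M(\tau)=h$. For stable $M$ the converse holds.*
3. *If $M$ converges stably and almost everywhere, $M(\sigma)=h$, and $\sigma$ is compatible with $h$, then $h$ is safe for $\operatorname{ran}(\sigma)$.*
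4. *Call $M$ **conservative** if it always outputs a hypothesis compatible with the data and replaces it only upon refutation. Such a method converges stably on a maximal domain.*

*Proof.* (1) A method succeeds in at most one state with a given stream, which gives sufficiency. If $M$ succeeds in no state with stream $x$, choose a state $(h,x)$ and change the outputs along $x$ to $h$. This gains a state and affects the limit on no other stream.

(2) For the first claim, follow a state extending a sequence that locks $h$. For the converse, stability ensures that $\tau$ locks $h$.

(3) Let $\operatorname{ran}(\sigma)\subseteq D\in W_g$, with $g\ne h$. Extend $\sigma$ to have range $D$, and then to a sequence $\tau$ compatible with $g$ such that $M(\tau)=g$. By stability, $\tau$ refutes $h$.

(4) Stability is immediate. Once all of the finitely many kinds in a stream have appeared, the output never changes again. Apply (1). □

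Now add the ravens. The marks $+$, $-$, and $0$ stand for a black raven, a nonblack raven, and a nonraven.

**Definition 4.5.** The **raven version** $Q^+$ of $Q$ has hypotheses $\{\mathtt{Yes},\mathtt{No}\}\times H$ and kinds $\{+,0,-\}\times K$. The second coordinate of a datum is its **reading**. A sample is compatible with $(\mathtt{No},h)$ if its readings form a member of $W_h$. It is compatible with $(\mathtt{Yes},h)$ if, in addition, it has no mark $-$.

A method for $Q^+$ is **inductive** if it converges to a hypothesis of the form $(\mathtt{Yes},h)$ on every stream without the mark $-$. **Lin's argument succeeds** for $Q^+$ within a class of methods if there is a unique highest mode achievable in that class and every method in the class that achieves it is inductive.

When $H$ and $K$ are singletons, $Q^+$ is Lin's hard raven problem.

**Lemma 4.6.** *Let $Q$ be a sampling problem.*

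1. *Each method for $Q$ yields a method for $Q^+$ that inherits order-blindness and each of the three convergence properties in Definition 4.2.*
2. *Lin's argument succeeds for $Q^+$ within every class that contains a starred method.*

*Proof.* (1) Apply the given method to the readings, and output $?$ if it does. Otherwise pair its output with $\mathtt{No}$ if the mark $-$ has occurred, and with $\mathtt{Yes}$ if not. Order-blindness and stability are preserved, and so is maximality, by Lemma 4.4(1). To lock $(\mathtt{Yes},h)$, append data marked $+$ until the readings lock $h$. To lock $(\mathtt{No},h)$, first repeat an old reading with the mark $-$, and then do the same.

(2) Every sample compatible with $(\mathtt{Yes},h)$ is compatible with $(\mathtt{No},h)$. So everywhere convergence is impossible. Also, by Lemma 4.4(2), a method that converges almost everywhere outputs $(\mathtt{Yes},h)$ in some state where it is false. Hence every achievable mode among the nine lies at or below the starred one.

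On a stream without $-$, a starred method converges to a hypothesis that is safe for the range of the stream, by Lemma 4.4(1) and (3). This cannot be $(\mathtt{No},h)$, since the rival $(\mathtt{Yes},h)$ would violate safety. □

## §5. Order-blind methods and the continuum hypothesis.

Order-blindness constrains the answers given on different branches of inquiry, because two branches can later accumulate the same data. The constraint is a version of the no-clash condition in the theory of teaching; see Kirkpatrick, Simon, and Zilles [15].

**Lemma 5.1 (No Clash).** *Suppose that, for an order-blind method, $\sigma$ locks $h$ and $\tau$ locks $g$. If $\operatorname{ran}(\sigma)\cup\operatorname{ran}(\tau)\in W_h\cap W_g$, then $h=g$.*

*Proof.* Choose $k\in\operatorname{ran}(\sigma)$. The method converges to $h$ on $\sigma\tau kkk\ldots$ and to $g$ on $\tau\sigma kkk\ldots$. Its outputs on these streams eventually agree. □

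**Definition 5.2.** A **selector** is a function $f$ from samples to hypotheses such that:

- (S1) $D\in W_{f(D)}$;
- (S2) if $D\subseteq D'\in W_{f(D)}$, then $f(D')=f(D)$;
- (S3) every $D\in W_h$ has a superset $D'$ with $f(D')=h$.

**Lemma 5.3.** *The following are equivalent: $Q$ has a selector; $Q$ has an order-blind starred method; $Q^+$ has an order-blind starred method.*

*Proof.* If $f$ is a selector, then $M(\sigma)=f(\operatorname{ran}\sigma)$ is order-blind and, by Lemma 4.4, starred.

Conversely, let $M$ be order-blind and starred. For each sample $D$, choose a stream with range $D$, and let $f(D)$ be the limit of $M$ on it. Maximality gives (S1). By stability, some sequence $\sigma_D$ with range $D$ locks $f(D)$. Lemma 5.1, applied to $\sigma_D$ and $\sigma_{D'}$, gives (S2). If $D\in W_h$, some $\tau$ with range $D'\supseteq D$ locks $h$. Applying Lemma 5.1 to $\tau$ and $\sigma_{D'}$ gives (S3).

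Lemma 4.6 takes us from $Q$ to $Q^+$. For the other direction, let $f^+$ be a selector for $Q^+$, and define $f$ by
$$f^+(\{+,0,-\}\times D)=(\mathtt{No},f(D)).$$
Conditions (S1) and (S2) are inherited. Given $D\in W_h$, choose a superset of $\{+,0,-\}\times D$ on which $f^+$ has value $(\mathtt{No},h)$, and let $D'$ be its set of readings. Then $f(D')=h$, by (S2) for $f^+$. □

The **list problem** has $H=\mathbb R$ and $K=\mathbb R^\omega$, and $D\in W_r$ iff $r$ occurs in no member of $D$. It is Borel, and its raven version is the example of Section 3.1.

**Theorem 5.4 (Continuum Raven Theorem).** *The raven version of the list problem has a starred method. Moreover, for that problem the following are equivalent:*

1. *CH holds.*
2. *Some order-blind method is starred.*
3. *Lin's argument succeeds within the order-blind methods.*
4. *Some order-blind method converges almost everywhere.*

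*Proof.* Define a conservative method for the list problem as follows. When a fresh conjecture is needed and the latest list is $a$, choose $a_0+1$ if that number has not been listed, and any unlisted real otherwise. If the data are compatible with $r$ and the current conjecture is $s\ne r$, the further datum $(r-1,s,s,\ldots)$ makes the method output $r$. Lemmas 4.4 and 4.6 now give the first claim.

(1 ⇒ 2) Well-order $\mathbb R$ in type $\omega_1$, and let $f(D)$ be the first real not listed in $D$. This transfinite form of Gold's identification by enumeration satisfies (S1) and (S2). For (S3), add to $D\in W_r$ a list that contains every predecessor of $r$ and omits $r$. Apply Lemma 5.3.

(2 ⇒ 3 ⇒ 4) Use Lemma 4.6 and the fact that all nine modes imply almost everywhere convergence.

(4 ⇒ 1) For each $r$, choose a sequence that locks $(\mathtt{No},r)$, and let $A_r$ be the countable set of reals listed in it. Then $r\notin A_r$, so Lemma 5.1 gives
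$$r\ne s\quad\Longrightarrow\quad r\in A_s\ \text{ or }\ s\in A_r.$$
The rest is Sierpiński's classical argument [18], in the form used by Freiling [7]. Let $X$ be a set of $\aleph_1$ reals. If CH fails, there is a real $s$ outside $X\cup\bigcup_{r\in X}A_r$. Then $X\subseteq A_s$, which is impossible. □

## §6. Order-blind methods: The exact bound.

The list problem has continuum many hypotheses, and the obstacle there is almost everywhere convergence alone. With only countably many hypotheses, the three components of the starred mode together can express arbitrary systems of the following sort.

**Definition 6.1.** A **conflict system** consists of a nonempty set $V$ of variables, a nonempty set $N\subseteq\omega$ of values, and a set of **conflicts** $(v,i,w,j)\in V\times N\times V\times N$, each with $v\ne w$ and $|N\setminus\{i,j\}|\ge2$. A **solution** is a map $u:V\to N$ such that no conflict has both $u(v)=i$ and $u(w)=j$.

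**Lemma 6.2 (Coding Lemma).** *From a conflict system one can construct a sampling problem with hypothesis set $N$, Borel if the system is Borel, such that:*

1. *it has a starred method;*
2. *"almost everywhere" + "stable" and "almost everywhere" + "maximal" are each achieved by an order-blind method;*
3. *it has a selector iff the system has a solution.*

Even the finite case is informative. Three-coloring a graph is a conflict system with three values. So the complete graph on four vertices gives a problem with three hypotheses and finitely many kinds in which every starred method must attend to the order of the data. Yet that order never affects which hypotheses are compatible with the data.

**Theorem 6.3.** *For Borel sampling problems, the existence of an order-blind starred method is a $\Sigma^2_1$ property of the code. Conversely, from each $\Sigma^2_1$ sentence $\varphi$ one can construct a Borel sampling problem $Q$ with countably many hypotheses for which ZFC proves that $Q^+$ has a starred method and that the following are equivalent:*

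1. *$\varphi$ holds.*
2. *$Q^+$ has an order-blind starred method.*
3. *Lin's argument succeeds for $Q^+$ within the order-blind methods.*

When $\varphi$ is false, the two modes in Lemma 6.2(2) are achievable by order-blind methods and their conjunction is not. Thus Lin's proviso that a highest mode exists can itself express any $\Sigma^2_1$ sentence.

The results of this section are proved in Appendix A.1.

## §7. Unrestricted methods: The exact bound.

A method that attends to the order of the data does not have to reconcile different branches. It needs safe hypotheses, and it needs enough occasions to consider each hypothesis.

**Definition 7.1.** A **shortlist** is a function $\Lambda$ assigning a countable set of hypotheses to each sample, such that every $D\in W_h$ has a superset $D'\in W_h$ with $h\in\Lambda(D')$.

**Lemma 7.2.** *A sampling problem has a starred method iff it has a shortlist and satisfies:*

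- (a) *every sample has a safe hypothesis;*
- (b) *every $D\in W_h$ has a superset for which $h$ is safe.*

If $H$ is countable, then $\Lambda(D)=H$ is a shortlist. What remains is a condition with four alternating quantifiers over reals, and none of them can be eliminated.

**Theorem 7.3.** *For Borel sampling problems with countably many hypotheses, the existence of a starred method is a $\Pi^1_4$ property of the code. Conversely, from each $\Pi^1_4$ sentence $\varphi$ one can construct such a problem $Q$ for which ZFC proves:*

1. *If $\varphi$ holds, then $Q^+$ has a starred method, so Lin's argument succeeds within the class of all methods.*
2. *If $\varphi$ fails, then no method for $Q^+$ converges almost everywhere.*

For example, let $\varphi$ say that every real is constructible. If ZFC is consistent, we obtain a raven problem for which it cannot decide whether Lin's argument succeeds, with no change to his definitions.

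With uncountably many hypotheses, the existence of a shortlist is a claim about an arbitrary function on the reals. One obstruction is evident.

**Definition 7.4.** A hypothesis $h$ is **trapped** in $Z\subseteq K$ if there is a $D\in W_h$ all of whose supersets in $W_h$ are subsets of $Z$.

A countable $Z$ contains only countably many samples. So a shortlist can exist only if:

- (c) *no countable set traps uncountably many hypotheses.*

**Theorem 7.5.** *Suppose there is a measurable cardinal. Then a Borel sampling problem has a starred method iff it satisfies* (a), (b), *and* (c). *This is a $\Pi^1_4$ property of the code.*

Collapsing the continuum to $\aleph_1$ with countable conditions makes CH true, adds no reals, and preserves measurable cardinals [16]. In the presence of a measurable cardinal, it therefore cannot change whether a Borel sampling problem has a starred method. In this sense the dependence on CH in Theorem 5.4 is due to order-blindness.

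Two further results mark the limits of these theorems.

**Proposition 7.6.** *If $V=L$, there is a Borel sampling problem that has no starred method but acquires one in a forcing extension with the same reals. Hence, if ZFC is consistent, no formula of second-order arithmetic provably characterizes the Borel sampling problems that have starred methods.*

**Proposition 7.7.** *For Borel sampling problems with finitely many hypotheses, the existence of a starred method and the existence of an order-blind starred method are both $\Pi^1_2$ properties of the code. By Shoenfield's absoluteness theorem, neither can be changed by forcing.*

The results of this section are proved in Appendices A.2–A.4.

## §8. Conclusion.

Lin's theorem about the original raven problem is untouched by these results, and so is the step from the starred mode to induction. The difficulty lies in establishing that the mode is achievable. For Borel sampling problems with countably many hypotheses, that is exactly as hard as deciding $\Pi^1_4$ sentences. If the best methods are required to ignore the order of the evidence, it is exactly as hard as deciding $\Sigma^2_1$ sentences.

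The independence examples rely on exact real-valued data. A learning-theoretic epistemologist may wish to exclude that idealization. If she retains it, then whether her core principle requires induction can depend on questions that the standard axioms of mathematics leave open.

## §A. Appendix.

### A.1. Proofs for Section 6.

*Proof of Lemma 6.2.* For each conflict $q=(v,i,w,j)$, let $a$ and $b$ be the two least values outside $\{i,j\}$. The kinds are the variables, two new kinds $m_q,p_q$ for each conflict, and a **tag** $t_h$ for each $h\in N$.

Let $W_h$ be generated by all sets $\{v,t_h\}$ with $v\in V$ and, for each conflict $q$, by
$$
\begin{array}{ll}
\{v,m_q,t_h\} & \text{if } h\in\{i,a\},\\
\{w,m_q,t_h\} & \text{if } h\in\{j,b\},\\
\{m_q,p_q,t_h\} & \text{if } h\in\{i,j\},\\
\{m_q,p_q\} & \text{if } h=a.
\end{array}
$$
This is Borel if the system is. A sample containing $t_h$ is compatible only with $h$, and $\{m_q,p_q\}$ is maximal in $W_a$. The first two columns below list all untagged samples and their compatible hypotheses.

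| Sample | Compatible hypotheses | Value of $f$, given a solution $u$ |
|---|---|---|
| $\{v\}$, for any $v\in V$ | all | $u(v)$ |
| $\{m_q\}$ | $i,j,a,b$ | $b$ if $u(v)=i$; otherwise $a$ |
| $\{v,m_q\}$ | $i,a$ | $i$ if $u(v)=i$; otherwise $a$ |
| $\{w,m_q\}$ | $j,b$ | $j$ if $u(w)=j$; otherwise $b$ |
| $\{p_q\}$, $\{m_q,p_q\}$ | $i,j,a$ | $a$ |

(1) Take the conservative method whose fresh conjecture is $a$ on nonempty subsets of $\{m_q,p_q\}$, and the least compatible hypothesis elsewhere. Any sequence compatible with $h$ extends to one whose range is a generator of $W_h$. If the generator is tagged, the output is $h$. If it is $\{m_q,p_q\}$, the output has been $a=h$ from the start. Apply Lemma 4.4.

(2) Output $h$ on samples containing $t_h$, output $a$ on $\{m_q,p_q\}$, and output $?$ elsewhere. This method is order-blind and stable, and every sequence whose range is a generator of $W_h$ locks $h$. Replacing each $?$ by the least compatible hypothesis preserves these locks and gives a maximal domain.

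(3) Given a selector $f$, put $u(v)=f(\{v\})$. Consider a conflict $q$. By (S3), $f(\{m_q,p_q\})=a$. By (S2), it follows that $f(\{m_q\})\notin\{i,j\}$. So this value is $a$ or $b$. If it is $a$, then $f(\{v,m_q\})=a$, whence $u(v)\ne i$, both by (S2). If it is $b$, then likewise $u(w)\ne j$. So $u$ is a solution.

Conversely, given a solution $u$, define $f$ by the third column, and let $f(D)=h$ when $t_h\in D$. Condition (S1) holds by inspection. Condition (S3) holds because $f$ has value $h$ on every generator of $W_h$.

Condition (S2) is automatic when the larger sample is tagged. For $\{v\}\subseteq\{v,m_q\}$, for $\{w\}\subseteq\{w,m_q\}$, and for the subsets of $\{m_q,p_q\}$, it can be read off the table. It remains to compare $\{m_q\}$ with $\{v,m_q\}$ and $\{w,m_q\}$.

- If $f(\{m_q\})=a$, only $\{v,m_q\}$ is compatible with that value. Here $u(v)\ne i$, so $f(\{v,m_q\})=a$.
- If $f(\{m_q\})=b$, only $\{w,m_q\}$ is compatible with that value. Here $u(v)=i$, so $u(w)\ne j$ and $f(\{w,m_q\})=b$. □

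*Proof of Theorem 6.3.* A selector for a Borel problem can be coded by a set of reals, and (S1)–(S3) quantify only over reals. With Lemma 5.3, this gives the upper bound.

For the lower bound I use infinitary versions of two standard reductions: Tseitin's translation into clauses, and Karp's [13] selection of one literal from each clause.

Write $\varphi$ as $\exists A\,\psi$, with reals taken from $2^\omega$ and with negations in $\psi$ applied only to atoms. An **instance** is a subformula of $\psi$ together with values for its free variables. Introduce the following Boolean unknowns:

- $T_\iota$ for each instance $\iota$;
- $P_x$ for each real $x$;
- $B_{\iota,n}$ for each $n\in\omega$ and each instance $\iota$ that begins with an existential real quantifier.

Impose the following clauses, each a countable disjunction of literals.

1. $T_\psi$.
2. If $\iota$ is a false atom or negated atom not involving $A$: the clause $\neg T_\iota$.
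3. If $\iota$ is $x\in A$: the clause $\neg T_\iota\vee P_x$. If $\iota$ is $x\notin A$: the clause $\neg T_\iota\vee\neg P_x$.
4. If $\iota$ is a conjunction or begins with a universal quantifier: the clause $\neg T_\iota\vee T_\eta$ for each immediate subinstance $\eta$.
5. If $\iota$ is a disjunction or begins with an existential number quantifier: the clause $\neg T_\iota\vee\bigvee_\eta T_\eta$, with $\eta$ ranging over its immediate subinstances.
6. If $\iota$ is $\exists y\,\chi(y)$ with $y$ a real variable: for each real $r$, the clause
$$\neg T_\iota\ \vee\ T_{\chi(r)}\ \vee\bigvee_{r(n)=0}B_{\iota,n}\ \vee\bigvee_{r(n)=1}\neg B_{\iota,n}.$$

If $A$ witnesses $\varphi$, let $P$ record membership in $A$ and let $T$ record truth. For each true instance $\iota$ as in clause 6, let the $B_{\iota,n}$ spell out a chosen witness. All clauses are then satisfied.

Conversely, given a satisfying assignment, put $A=\{x:P_x\}$. Induction on formulas shows that $\iota$ is true whenever $T_\iota$ is. For an existential real quantifier, use clause 6 with the real $r$ spelled out by the $B_{\iota,n}$. Thus the clauses are satisfiable iff $\varphi$ holds.

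Write each clause as an $\omega$-sequence of literals, with repetitions if necessary. Let $V$ index the clauses and let $N=\omega$. For $v\ne w$, declare $(v,i,w,j)$ a conflict if the $i$th literal of $v$ is the negation of the $j$th literal of $w$. A solution chooses a literal from each clause without choosing a complementary pair, so one exists iff the clauses are satisfiable.

The set $V$ is a countable disjoint union of arithmetical sets of finite tuples of reals, and the literals depend on the indices in a Borel way. So the system is Borel. Let $Q$ be the problem given by Lemma 6.2.

By Lemma 4.6, $Q^+$ has a starred method. Lemma 5.3 gives 1 ⇔ 2, and Lemma 4.6 gives 2 ⇒ 3. If 2 fails, the two modes in Lemma 6.2(2) remain achievable for $Q^+$ by order-blind methods, while no mode above both is. So 3 fails. □

### A.2. Proofs for Section 7: Countably many hypotheses.

*Proof of Lemma 7.2.* Let $M$ be starred. Parts (1) and (3) of Lemma 4.4 give (a), and parts (2) and (3) give (b). Let $\Lambda(D)$ consist of the hypotheses that $M$ outputs on the countably many sequences with range $D$. This is a shortlist, by part (2).

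Conversely, use (a) to enlarge each $\Lambda(D)$ so that it contains a hypothesis safe for $D$. Enumerate each $\Lambda(D)$, allowing repetitions, and fix an injective pairing function $\langle n,k\rangle$. After data $\sigma$, for $1\le n\le|\sigma|$, call the $k$th member of $\Lambda(\operatorname{ran}(\sigma{\restriction}n))$ the **candidate** numbered $\langle n,k\rangle$.

Let $M$ be the conservative method whose fresh conjecture is the least-numbered candidate that is safe for the current sample. Since safety passes to compatible supersets, every output of $M$ is safe for the current sample.

Let $\sigma$ be compatible with $h$. By (b) and the shortlist property, extend it so that $h$ is safe and is a candidate, with number $e$, say. On further extensions compatible with $h$, every fresh conjecture has number at most $e$.

Whenever the current conjecture is some $g\ne h$, its safety lets us extend the data, compatibly with $h$, until $g$ is refuted. This produces a fresh conjecture. Along a single history no number is used twice, since a refuted hypothesis stays refuted. So after at most $e+1$ rounds the conjecture is $h$. By Lemma 4.4, $M$ is starred. □

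*Proof of Theorem 7.3.* Safety has the form $\forall g\,\forall D'\,\exists D''$ with a Borel matrix, so it is $\Pi^1_2$. Hence (a) and (b) are $\Pi^1_4$, and Lemma 7.2 gives the upper bound.

Now let $\varphi$ be $\forall x\exists y\forall z\exists w\,B(x,y,z,w)$. Put $H=\{1,2,\ldots\}\cup\{\infty\}$. The basic kinds are **proposals** $(x,0,y)$ and **challenges** $(x,1,z)$. An **$x$-sample** is a nonempty finite set of basic kinds with first coordinate $x$.

The remaining kinds are **certificates** $(n,D,y,\bar w)$, where:

- $D$ is an $x$-sample of size at most $n$, with $n$ finite;
- $(x,0,y)\in D$;
- $\bar w$ assigns to each challenge $(x,1,z)\in D$ a real $w$ with $B(x,y,z,w)$.

Let $W_\infty$ consist of the $x$-samples, for all $x$. Let $W_n$ be generated by those of size at most $n$, together with the sets $D\cup\{(n,D,y,\bar w)\}$ given by certificates. This problem is Borel.

Suppose $\varphi$ holds. A sample containing a certificate has just one compatible hypothesis, which is safe. Next, $n$ is safe for every $x$-sample of size exactly $n$. Indeed, a superset compatible with $g\ne n$ either contains a certificate, and so already refutes $n$, or else $g>n$ and the superset can be padded within $W_g$ to size greater than $n$. This proves (a). Padding to size $n$ also proves (b) for each finite $n$.

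For the hypothesis $\infty$, take an $x$-sample and add a proposal $(x,0,y)$ with $\forall z\exists w\,B(x,y,z,w)$. Every superset in any $W_n$ now contains a certificate or can be supplied with one. Certificates refute $\infty$, so $\infty$ is safe. Thus (b) holds, and Lemmas 7.2 and 4.6 give claim 1.

Suppose instead that $\varphi$ fails at $x$, and that some method for $Q^+$ converges almost everywhere. Choose $\sigma$ that locks $(\mathtt{No},\infty)$ and whose readings form an $x$-sample. For each proposal $(x,0,y)$ in that sample, add a challenge $(x,1,z)$ for which no $w$ satisfies $B(x,y,z,w)$. Call the result $D$, and let $n=|D|$. No certificate exists for $D$, so $D$ is maximal in $W_n$.

Extend $\sigma$ to have readings $D$, and then to a sequence $\tau$ that locks $(\mathtt{No},n)$. The readings of $\tau$ still form $D$, which belongs to $W_\infty$. On the stream obtained by repeating the last entry of $\tau$ forever, the method must converge both to $(\mathtt{No},n)$ and to $(\mathtt{No},\infty)$. This contradiction proves claim 2. □

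### A.3. Proofs for Section 7: Uncountably many hypotheses.

I use three known results. Here $H(\theta)$ is the collection of sets of hereditary cardinality less than $\theta$, a sufficiently large regular cardinal.

- **(F1)** A countable $\Pi^1_1(z)$ set of reals is contained in $L[z]$. This is a case of the Mansfield–Solovay theorem [11, Chapter 25].
- **(F2)** Let $N\prec H(\theta)$ be countable and contain a normal measure $U$ on $\kappa$. The iterated ultrapowers of its transitive collapse $\bar N$ by the image of $U$ are all well-founded. Their heights are unbounded in the ordinals, and they have the same sets as $\bar N$ of rank below the collapsed $\kappa$. See [12, §19].
- **(F3)** For any set $X$ and parameter $p$, there is a well-ordered sequence of countable $M_\alpha\prec H(\theta)$, each containing $p$, whose union includes $X$, such that each $\bigcup_{\beta<\alpha}M_\beta$ is a *finite* union of elementary submodels containing $p$. These are the Davies trees of Davies and Milovich; see [19, Theorem 3.1].

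The last step of the proof below is modeled on the treatment of almost disjoint families in [19, §4]. There, finitely many points determine a member of the family. Here, no finite amount of data need determine a hypothesis, and the following lemma takes the place of that assumption.

**Lemma A.1.** *Let a Borel sampling problem satisfy* (c). *Let $N\prec H(\theta)$ contain its code and a normal measure. If $h$ is trapped in a countable subset of $K\cap N$, then $h\in N$.*

*Proof.* By passing to an elementary submodel, assume that $N$ is countable. Let $\bar N$ be its transitive collapse. The collapse fixes reals, so $Z=K\cap N$ belongs to $\bar N$.

Let $G$ be any $\bar N$-generic filter for the forcing that enumerates $Z$ by finite conditions. Some real $z\in\bar N[G]$ codes both the problem and an enumeration of $Z$. The hypotheses trapped in $Z$ form a $\Pi^1_1(z)$ set, because the quantifier over finite $D\subseteq Z$ is a number quantifier. This set is countable by (c). Hence $h\in L[z]$, by (F1).

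Choose $\gamma$ with $h\in L_\gamma[z]$, and use (F2) to find an iterate $N'$ of height greater than $\gamma$. The models $N'$ and $\bar N$ have the same dense subsets of the forcing and the same nice names for reals. So $G$ is generic over $N'$, and $N'[G]$ has the same reals as $\bar N[G]$. Since $L_\gamma[z]\subseteq N'[G]$, we get $h\in\bar N[G]$.

This holds for every generic $G$. A real that belongs to two mutually generic extensions belongs to the ground model. So $h\in\bar N$, and therefore $h\in N$. □

*Proof of Theorem 7.5.* Condition (c) says that for every sequence of kinds there is a sequence of hypotheses listing all those trapped in its range. Being trapped is $\Pi^1_1$, so (c) is $\Pi^1_4$, as are (a) and (b). By Lemma 7.2, it remains to construct a shortlist from (c).

Call $(h,D)$ a **requirement** if $D\in W_h$, and let $X(h,D)$ be the set of supersets of $D$ in $W_h$. This set is Borel, so it is countable or has size $2^{\aleph_0}$.

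There are at most $2^{\aleph_0}$ requirements. By recursion, choose pairwise distinct samples $D'\in X(h,D)$ for those requirements with $X(h,D)$ uncountable, and put $h$ into $\Lambda(D')$. This contributes at most one hypothesis to each sample.

Next take a sequence $(M_\alpha)$ as in (F3) covering all requirements and samples, with the code and a normal measure as parameter. The **stage** of an object is the least $\alpha$ such that it belongs to $M_\alpha$. For each sample $D'$ of stage $\alpha$, add the countable set $H\cap M_\alpha$ to $\Lambda(D')$.

Consider a requirement $(h,D)$ of stage $\alpha$ with $X(h,D)$ countable, and write
$$\bigcup_{\beta<\alpha}M_\beta=N_1\cup\dots\cup N_m$$
as in (F3). Construct $D=D_0\subseteq\dots\subseteq D_m$ in $W_h$, with $D_j\not\subseteq N_j$ for $1\le j\le m$, as follows.

- If $D\not\subseteq N_j$, take $D_j=D_{j-1}$.
- Otherwise $D\in N_j$, and since $(h,D)\notin N_j$, we have $h\notin N_j$. The countable set $\bigcup X(h,D_{j-1})$ traps $h$, so by Lemma A.1 it is not contained in $N_j$. Choose $D_j\in X(h,D_{j-1})$ with $D_j\not\subseteq N_j$.

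The finite set $D_m$ is contained in no $N_j$, and so belongs to no $N_j$. But $X(h,D)$ is a countable element of $M_\alpha$, hence a subset of it. So $D_m$ has stage exactly $\alpha$, and $h\in\Lambda(D_m)$. □

### A.4. Proofs for Section 7: The limits of the bounds.

*Proof of Proposition 7.6.* Work in $L$. The standard facts used below can be found in [11].

List the reals in their canonical order as $(r_\xi)_{\xi<\omega_1}$. For each countable limit ordinal $\delta$, let $\ell_\delta$ be the $<_L$-least increasing $\omega$-sequence cofinal in $\delta$. By the usual proof that stationary subsets of $\omega_1$ split, there are $n$ and $\gamma$ such that
$$S=\{\delta:\ell_\delta(n)=\gamma\}$$
is stationary and co-stationary.

The set of sequences $a_\delta=(r_{\ell_\delta(k)})_{k\in\omega}$, for $\delta\in S$, is $\Sigma_1$-definable over $L_{\omega_1}$ from $\gamma$. It is therefore $\Sigma^1_2$ in a real parameter. By Kondô's uniformization theorem there is a coanalytic set $C$ consisting of exactly one pair $h_\delta=(a_\delta,u_\delta)$ for each $\delta\in S$.

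Let $H_0$ be the Borel set of pairs $(a,u)$ with $a$ an injective sequence of reals and $u$ a real. Write $H_0\setminus C$ as the projection of a Borel set $B$ of pairs $(h,w)$. Define a Borel sampling problem with two sorts of hypotheses.

- For $h=(a,u)\in H_0$, let $W_h$ consist of the nonempty finite subsets of $\operatorname{ran}(a)\cup\{(h,w):(h,w)\in B\}$.
- For each nonempty finite set $F$ of reals, add a hypothesis $F$, with $W_F$ generated by $F\cup\{t_F\}$ for a new kind $t_F$.

Call the kinds $(h,w)$ and $t_F$ tags. A tagged sample has just one compatible hypothesis, and every sample compatible with a hypothesis outside $C$ can be given a tag for that hypothesis. The sets $\operatorname{ran}(a_\delta)$ are infinite and have finite pairwise intersections. It follows that $F$ is safe for the sample $F$, and that $h_\delta$ is safe for every sample compatible with it. So (a) and (b) hold, here and in every extension with the same reals.

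Suppose there is a shortlist. For each $\delta\in S$, choose a finite $D_\delta\subseteq\operatorname{ran}(a_\delta)$ with $h_\delta\in\Lambda(D_\delta)$. The largest index of a real in $D_\delta$ is less than $\delta$. By Fodor's lemma it is constant on a stationary set. Then uncountably many $D_\delta$ coincide, contradicting the countability of each $\Lambda(D)$. So there is no starred method.

Now force a closed unbounded set $E\subseteq\omega_1\setminus S$ without adding reals, as is possible for every co-stationary $S$ [3]. For a tagged sample, let $\Lambda$ list its unique compatible hypothesis. For a sample of reals with largest index $\xi$, let $\Lambda$ list all $h_\delta$ with $\delta\in S$ below the least element of $E$ above $\xi$.

For $\delta\in S$, the set $E\cap\delta$ is bounded in $\delta$. So any sample compatible with $h_\delta$ can be enlarged, by a sufficiently late term of $a_\delta$, to one whose list contains $h_\delta$. Thus $\Lambda$ is a shortlist, and Lemma 7.2 supplies a starred method. The final claim follows because models with the same reals agree on second-order arithmetic. □

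*Proof of Proposition 7.7.* Suppose that $H$ is finite and that $f$ assigns a safe hypothesis to each sample. Starting from $D\in W_h$, as long as $f(D)\ne h$, enlarge $D$ within $W_h$ to refute $f(D)$. This stops after fewer than $|H|$ steps, so $f$ satisfies (S3).

In particular, (a) implies (b). So a starred method exists iff (a) holds. That condition is $\Pi^1_2$, since its existential quantifier ranges over a finite set.

The values of a selector are safe, by Lemma 4.4(3) applied to the associated method. Hence a selector exists iff some assignment of safe hypotheses satisfies (S2). By compactness of products of finite sets, this holds iff every finite family of samples has such an assignment. That statement is a universal real quantifier followed by a finite disjunction of $\Pi^1_2$ conditions, so it is $\Pi^1_2$. Apply Lemma 5.3. □
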